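# A polynomial lower bound for pointwise damped interior point methods in state constrained optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that interior point path-following for state constrained optimal control need not converge linearly in function space, with or without pointwise damping. For every logarithmic or rational barrier function we construct an elliptic control problem on the unit square, with bounded desired state and Lipschitz continuous bound, that has the following property. Started near the central path at any sufficiently small parameter $\mu$, the method keeps an error of at least $\mu$ during the next $\mu^{-1/100}$ Newton steps. We assume that the Newton iterates are polynomially bounded, that the parameter decreases at most with a fixed order $1+\eta$, and that long reductions use Schiela's damping and are followed by recentering. In all other steps the pointwise damping may be arbitrary, provided the parameter is reduced only near the path.

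**Keywords** Interior point methods in function space · Optimal control · State constraints · Lower complexity bounds

**Mathematics Subject Classification** 90C51 · 49M15

## 1 Introduction

How fast interior point methods converge in function space is well understood for control constraints and mixed constraints, where linear rates are available [12, 8]. Much less is known for pure state constraints. Schiela [10] proved that a Newton path-following method converges, but gave no rate. His experiments suggested linear convergence for the plain method and superlinear convergence once a *pointwise damping* step is added. Kruse and Ulbrich [4] obtained complexity estimates for a method based on a smoothed constraint, and Azmi and De Marchi [2] did so for barrier methods with a first order inner solver. These works leave open whether the Newton path-following method converges linearly, and whether pointwise damping improves its worst case.

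We show that, under the assumptions of [10], neither the plain nor the damped method admits a general linear rate. For each barrier function considered there we construct a single instance of the elliptic model problem. On this instance, a method that is close to the central path at a small parameter $\mu$ retains an error of at least $\mu$ for the next $\mu^{-1/100}$ steps. This happens at *every* small $\mu$, so adaptive step size control cannot avoid it.

The methods covered are specified in Definition 3. They may reduce the parameter from $\nu$ to any value above $\nu^{1+\eta}$, with $\eta>0$ depending on the order of the barrier, and so they include superlinear schedules. Long reductions must use the damping of [10] and be followed by recentering, and the Newton iterates must be polynomially bounded. If the parameter is reduced only near the path, all other steps may be damped pointwise in any way, even with knowledge of the solution.

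Lower bounds in linear programming [11, 1] use families of problems of growing size and straight steps in a neighborhood of the path. They do not cover pointwise damping, whose steps are not straight. Closer to our work, Papadopoulos and Hintermüller [7] proved that the primal-dual active set method releases the nodes of a discrete obstacle problem one layer at a time. They also observed mesh dependent iteration counts for state constraints. We show that a similar peeling can occur inside a smooth barrier homotopy in function space, however accurately the method is started.

The mechanism is as follows. After elimination of the control, the state behaves like an elastic plate and the barrier like a bed of springs. Where the slack is of order $\mu$, a Newton step transmits information only over a distance of about $\mu^{1/4}$. We make the central path press the state against the bound on a much larger disc that is inactive at the solution. The difficulty is that the barrier pushes *away* from the bound. We therefore generate the necessary force in thin layers elsewhere and focus it onto the disc.

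## 2 A state constrained model problem

Let $\Omega=(0,1)^2$ and $Y=\{y\in H^2(\Omega):\partial_n y=0\}$. The operator $A=-\Delta+1$ is an isomorphism from $Y$ onto $L_2(\Omega)$ [3]. We consider

$$
\min\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac12\|u\|_{L_2}^2\quad\text{s.t.}\quad Ay=u,\quad \underline y\le y\ \text{ on }\overline\Omega. \tag{1}
$$

This is the example of [10, Sect. 2.3] on the domain used in the experiments there. As in [6] we eliminate $u$ and set $a(y,v)=\int_\Omega (yv+Ay\,Av)$. The norm $\|\cdot\|_a$ is equivalent to the $H^2$-norm on $Y$, and in particular $\|y\|_\infty\le C\|y\|_a$. For $v$ with compact support in $\Omega$,

$$
a(y,v)=\int (D^2y:D^2v+2\nabla y\cdot\nabla v+2yv). \tag{2}
$$

We use (2) also for functions that are only locally in $H^2$. The associated operator is $H=\Delta^2-2\Delta+2$.

Our data will have the following form.

**Assumption 1** We have $\underline y=-s_*$ and $y_d=-\lambda_*$, where $s_*\ge0$ is Lipschitz continuous, $\lambda_*\ge0$ is bounded, and $\lambda_*s_*=0$.

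Up to a constant, the objective is then $\frac12a(y,y)+\int\lambda_*(y-\underline y)$. Hence (1) has the solution $y_*=u_*=0$, with multiplier $\lambda_*$. The state $y\equiv1$ is a Slater point. We write $s=y-\underline y$ for the *slack* of $y$, and likewise with subscripts.

## 3 Barrier regularization

**Definition 1** A *barrier function of order* $Q$ is a function $l(s;\nu)$ with $\partial_s l(s;\nu)=-\beta(s/\nu)$, where

$$
\beta(t)=\sum_{i=1}^m a_it^{-q_i},\qquad a_i>0,\quad q_i\ge1,\quad Q=\max_i q_i .
$$

This includes all barrier functions of [10]. The logarithmic barrier corresponds to $\beta(t)=1/t$. We have

$$
\beta(t)\le t|\beta'(t)|\le Q\beta(t),\qquad |t^j\beta^{(j)}(t)|\le C_j\beta(t). \tag{3}
$$

Thus $t\beta(t)$ is nonincreasing and $t^Q\beta(t)$ is nondecreasing. A relative change of size $\theta\le1/2$ in the argument changes $\beta$, $\beta'$ and $\beta^{-1}$ by a relative amount $O(\theta)$.

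For $\nu>0$, the *central path* point $y_\nu$ is the unique minimizer of the objective plus $\int l(s;\nu)$. By [9] (cf. [10, Theorem 2 and Remark 2]),

$$
a(y_\nu,v)=\langle\lambda_\nu-\lambda_*,v\rangle\quad\forall v\in Y,\qquad \lambda_\nu=\beta(s_\nu/\nu)\,dx+m_\nu . \tag{4}
$$

Here $\beta(s_\nu/\nu)\in L_1(\Omega)$, and $m_\nu$ is a nonnegative measure concentrated on $\{s_\nu=0\}$. We keep $m_\nu$ so that barriers of low order are included.

**Lemma 1** *For $0<\nu\le1$ we have $\|y_\nu\|_a\le C\sqrt\nu$ and $\lambda_\nu(\overline\Omega)\le C$. Let $\tilde s>0$ be continuous on an open subset of $\Omega$, and put $\tilde\lambda=\beta(\tilde s/\nu)$ and $z=s_\nu-\tilde s$. On that subset, in the sense of measures,*

$$
z\,(\lambda_\nu-\tilde\lambda)\le-\frac{\tilde\lambda z^2}{\tilde s+|z|}. \tag{5}
$$

*Proof* Testing (4) with $v=1$ gives $\lambda_\nu(\overline\Omega)\le C(1+\|y_\nu\|_a)$. Testing with $v=y_\nu=s_\nu-s_*$ and using $t\beta(t)\le\beta(1)+\beta(t)$ gives

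$$
\|y_\nu\|_a^2\le\langle\lambda_\nu,s_\nu\rangle\le C\nu\,(1+\lambda_\nu(\overline\Omega)).
$$

The first two claims follow.

Since $t\beta(t)$ is nonincreasing,

$$
(\beta(\tilde t)-\beta(t))(t-\tilde t)\ge\beta(\tilde t)\,(t-\tilde t)^2/t\qquad\text{for all } t,\tilde t>0.
$$

Together with $s_\nu\le\tilde s+|z|$, this proves (5) for the absolutely continuous part. On the support of $m_\nu$ we have $z<0$. □

## 4 Path-following with pointwise damping

Let $y\in C(\overline\Omega)$ be strictly feasible. The Newton step at $y$ with parameter $\nu$ yields the function $y_+\in Y$ determined by

$$
a(y_+,v)=\int(\lambda_+-\lambda_*)v\quad\forall v\in Y,\qquad
\lambda_+=\beta(s/\nu)-V(s_+-s), \tag{6}
$$

where $V=-\beta'(s/\nu)/\nu$. The corresponding control is $u_+=Ay_+$. This is the extended Newton step of [10, Proposition 3] after elimination of the adjoint state.

A *pointwise damping* of this step is any strictly feasible continuous function that lies between $y$ and $y_+$ at every point. The particular damping $y_D$ of [10, Sect. 5] has $s_D=s_+$ where $s_+\ge s$. Elsewhere $s_D\in(0,s]$ solves

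$$
\beta(s_D/\nu)=\lambda_++s_D-s_+ . \tag{7}
$$

### 4.1 Admissible runs

**Definition 2** A strictly feasible $y$ is *$\delta$-close at $\nu$* if $|s-s_\nu|\le\delta(s_\nu+\nu)$ on $\overline\Omega$.

This is weaker than membership in the neighborhood [10, (31)] with $\rho=\delta$.

**Definition 3** Fix $\delta,\sigma_0\in(0,1)$ and $K\ge1$, and set $\eta=1/(100Q)$. A *run* is a sequence $(y_k,\nu_k)_{k\ge0}$ in which $y_0$ is $\delta$-close at $\nu_0$, and $y_k$ is a pointwise damping of the Newton step at $y_{k-1}$ with parameter $\nu_k$. Step $k$ is *long* if $\nu_k<\sigma_0\nu_{k-1}$, and *short* otherwise. The run is *admissible* if the following conditions hold.

- **(R1)** In step $k$ we have $\nu_{k-1}^{1+\eta}\le\nu_k\le\nu_{k-1}$ and $\|u_+\|_{L_2}\le\nu_k^{-K}$.
- **(R2)** Long steps use the damping $y_D$.
- **(R3)** If $\nu_{k+1}<\nu_k$, then $y_k$ is $\delta$-close at $\nu_k$, or $y_k$ equals the $y_+$ or the $y_D$ of a short step.

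Corrector steps, in which $\nu_k=\nu_{k-1}$, count as short steps. The controls on the central path are bounded, so the bound on $u_+$ only excludes blow-up. Subject to (R1), the definition covers three kinds of methods.

1. Algorithm 1 of [10], damped or not, with reduction factors in $[\sigma_0,1]$.
2. Long step methods that always use $y_D$ and take at least one corrector step after each long reduction. Their step size rules and termination tests are irrelevant, and rejected trial steps can be deleted from the run.
3. Methods whose correctors use any line search or pointwise damping and stop only at $\delta$-close points, with long steps damped as in (R2).

### 4.2 An algebraic upper bound

For $Q>2$, problems satisfying Assumption 1 meet all hypotheses of the convergence theorem [10, Theorem 5]. For comparison with our lower bound we record a crude quantitative version of that theorem.

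**Proposition 1** *Let $Q>2$ and let $\mu$ be sufficiently small. There are $P>0$ and an admissible run starting at $(y_\mu,\mu)$, all of whose iterates are $\delta$-close, that reaches a parameter below $\epsilon$ in $O(\epsilon^{-P})$ steps.*

*Proof* Choose $\gamma\in(2/Q,1)$. The slacks $s_\nu$ are bounded in $C^\gamma(\overline\Omega)$, and $\int\beta(s_\nu/\nu)\le C$. Integrating near a minimum point gives $\min s_\nu>0$ and $\nu^Q(\min s_\nu)^{2/\gamma-Q}\le C$. Hence $\min s_\nu\ge\nu^p$ for some $p\ge1$ and all small $\nu$.

By Taylor's formula and (6) there is $p'\ge p$ such that

$$
\|y_+-y_\nu\|_a\le C\nu^{-p'}\|y-y_\nu\|_\infty^2\qquad\text{if }\ \|y-y_\nu\|_\infty\le\nu^p/2 .
$$

For $\nu/2\le\nu'\le\nu$, (3) gives $\|\beta(s_\nu/\nu)-\beta(s_\nu/\nu')\|_{L_1}\le C(\nu-\nu')/\nu$. By monotonicity of $\beta$ it follows that $\|y_\nu-y_{\nu'}\|_a\le C(\nu-\nu')/\nu$.

Set $P=p'+1$ and take full steps with $\nu_{k+1}=\nu_k-\nu_k^{P+1}$. Induction gives $\|y_k-y_{\nu_k}\|_a\le\nu_k^P$, and the claim follows. □

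## 5 Screening by a stiff barrier term

The following estimate says that a large zero order term makes a fourth order equation local. Its proof is the hole-filling argument of Widman [13].

**Lemma 2** *Let $B=B(x_0,r)\subset\Omega$, $0<\ell\le\min\{1,r/4\}$, $\gamma\ge0$ and $z\in H^2(B)$. Suppose that*

$$
a(z,\chi z)+\ell^{-4}\int\chi z^2\le\gamma\int\chi|z|\qquad\text{for all }\ 0\le\chi\in C_c^\infty(B). \tag{8}
$$

*Then, with absolute constants $C,c_0>0$,*

$$
|z(x_0)|+\ell\,\|z\|_{H^2(B(x_0,\ell))}\le C\big(\gamma\ell^4+\ell^{-1}e^{-c_0r/\ell}\|z\|_{H^2(B)}\big).
$$

Condition (8) holds in particular if $Hz+Vz=f$ with $V\in L_\infty$, $V\ge\ell^{-4}$ and $|f|\le\gamma$.

*Proof* Put $v(\xi)=z(x_0+\ell\xi)$, $S_j=(-j,j)^2$ and $E_j=\int_{S_j}(|D^2v|^2+v^2)$. Let $J=\lfloor r/(2\ell)\rfloor$. For $1\le j<J$, insert into the rescaled form of (8) a cutoff that equals one on $S_j$, is supported in $S_{j+1}$, and has derivatives bounded independently of $j$.

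The terms containing derivatives of the cutoff are supported in $S_{j+1}\setminus S_j$, which is a union of unit squares. On each such square, $\int|\nabla v|^2\le C\int(|D^2v|^2+v^2)$. Applying Young's inequality to the right hand side of (8), we obtain

$$
E_j\le C_0(E_{j+1}-E_j)+C_0\gamma^2\ell^8j^2 .
$$

Thus $E_j\le\theta E_{j+1}+\gamma^2\ell^8j^2$ with $\theta=C_0/(1+C_0)<1$. Iteration gives $E_1\le\theta^{J-1}E_J+C\gamma^2\ell^8$.

Finally, $E_J\le\ell^{-2}\|z\|^2_{H^2(B)}$, and $|v(0)|+\|v\|_{H^2(S_1)}\le CE_1^{1/2}$ by the Sobolev embedding. □

## 6 Construction of a hard problem

Fix a barrier function. From now on $C$ denotes constants that depend only on $\beta$, and $o(1)$ refers to $n\to\infty$. For all integers $n\ge n_0$, with $n_0$ sufficiently large, set

$$
\mu_n=n^{-9},\qquad D=n^{-1},\qquad \varepsilon=n^{-9/8},\qquad \vartheta=n^{-5/3},
$$

$$
L=\varepsilon D=\mu_n^{17/72},\qquad \Lambda=\log(1+\varepsilon^{-2}),\qquad \Gamma=\Lambda\varepsilon^3D^4 .
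$$

Note that $L^4=\mu_n^{17/18}$ is much larger than $\mu_n$.

Choose pairwise disjoint discs $\Omega_n=B(x_n,4D)$ in $\Omega$. This is possible because the discs with $2^k\le n<2^{k+1}$ fit into eight rows of height $8\cdot2^{-k}$. In $\Omega_n$ we prescribe the shape of the central path at $\mu_n$ and then derive the data from it.

### 6.1 A focusing profile

Use the coordinates $\xi=(x-x_n)/D$ and $t=|\xi|^2$. With $\kappa=1/(2\Lambda)$ define

$$
w_1(t)=1-t^2+\kappa\log\frac{t+\varepsilon^2}{1+\varepsilon^2},\qquad
w_2(t)=-b\,\frac{(t-1)(2-t)^2}{t^2},
$$

where $b=-w_1'(1)\in[1,2]$. The function that equals $w_1$ on $[0,1]$, $w_2$ on $[1,2]$ and zero on $[2,\infty)$ is $C^1$. It vanishes at $t=1$ and $t=2$.

In the two *layers* $|t-1|\le\vartheta$ and $|t-2|\le\vartheta$, we replace this function by a convex combination of the two adjacent formulas, using a smooth cutoff of width $\vartheta$. Call the result $w$. The adjacent formulas agree to first order at the junction. Therefore

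$$
|w|\le C\vartheta,\qquad |w'|\le C,\qquad |w^{(j)}|\le C\vartheta^{2-j}\quad(2\le j\le4)\qquad\text{in the layers.} \tag{9}
$$

Now define

$$
e_n(x)=-\Gamma\,\xi_1\,w(t),
$$

$$
I_n=\{\xi_1>0,\ t<1-\vartheta\}\cup\{\xi_1<0,\ 1+\vartheta<t<2-\vartheta\}.
$$

The function $e_n$ is smooth and supported in $B(x_n,\frac32D)$. Let $d_n$ be the distance to the complement of $I_n$. Let $B_n\subset I_n$ be the disc of radius $L$ centered at $x_n+(2L,0)$.

**Lemma 3** *For large $n$ the following statements hold.*

(i) *We have $|\nabla e_n|\le\frac12$ and $|He_n|\le50$ everywhere. In the layers, $e_n=o(\mu_n)$ and $He_n=o(1)$.*

(ii) *On $I_n$ we have $e_n<0<He_n$ and $|\nabla He_n|\le C\,He_n/d_n$. Outside $I_n$ and the layers, $He_n\le0\le e_n$.*

(iii) *On $B_n$ we have $e_n\le-L^4$. In the coordinates $\zeta=(x-x_n)/L$, the restriction of $He_n$ to $B_n$ converges with all derivatives to $48\zeta_1(1+|\zeta|^2)^{-4}$.*

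*Proof* We have $\Delta_\xi(\xi_1w)=\xi_1\mathcal Lw$ with $\mathcal Lw=4tw''+8w'$. Hence

$$
He_n=\Lambda\varepsilon^3\,\xi_1\,m(t),\qquad m=-\mathcal L^2w+2D^2\mathcal Lw-2D^4w. \tag{10}
$$

With $v=t+\varepsilon^2$, direct computation gives

$$
\mathcal Lt^j=4j(j+1)t^{j-1},\qquad \mathcal L\log v=\frac4v+\frac{4\varepsilon^2}{v^2},\qquad \mathcal L^2\log v=-\frac{96\varepsilon^4}{v^4}.
$$

The last formula is the identity behind the standard solution of the conformally invariant fourth order equation in $\mathbb R^4$ [5].

*The inner region $t<1-\vartheta$.* By convexity, $\log\frac{1+\varepsilon^2}{t+\varepsilon^2}\le\Lambda(1-t)$. Therefore $(1-t)/2\le w\le1$. Moreover,

$$
m=192+\frac{96\kappa\varepsilon^4}{v^4}+8D^2\kappa\Big(\frac1v+\frac{\varepsilon^2}{v^2}\Big)-48D^2t-2D^4w. \tag{11}
$$

Thus $m\ge100$ and $|m'|\le Cm/v$. Since $|\xi_1|\le v^{1/2}$ and $96\kappa\Lambda=48$, we also get $|He_n|\le48+o(1)$.

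*The outer region $1+\vartheta<t<2-\vartheta$.* Here $w=-b(t-5+8t^{-1}-4t^{-2})<0$ and $m=-768\,b\,t^{-4}+O(D^2)$. Thus $m\le-40$, $|m'|\le C$ and $He_n=o(1)$.

These formulas give the signs in (ii). In both regions $|\nabla_\xi(\xi_1m)|\le C|m|$. Since $d_n\le D|\xi_1|$, the gradient bound in (ii) follows.

In the layers, (9) and (10) give

$$
|e_n|\le C\Gamma\vartheta=C\Lambda n^{-1/24}\mu_n,\qquad |He_n|\le C\Lambda\varepsilon^3\vartheta^{-2}=C\Lambda n^{-1/24}.
$$

Since also $|\nabla e_n|\le C\Gamma/D=o(1)$ everywhere, (i) follows.

On $B_n$ we have $\xi_1\ge\varepsilon$ and $t\le9\varepsilon^2$. Hence $-e_n\ge\Lambda L^4/4\ge L^4$. Substituting $\xi=\varepsilon\zeta$ in (10) and (11) proves the rest of (iii). □

### 6.2 The data

Define $c>0$ by $\beta(2c)=50$. On $I_n$ put $G=\mu_n\beta^{-1}(He_n)$. We set

$$
\begin{aligned}
s_*&=\min\{G-c\mu_n-e_n,\ d_n\}, & \lambda_*&=0 &&\text{on } I_n,\\
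s_*&=0, & \lambda_*&=\beta(c+e_n/\mu_n)-He_n &&\text{on } \Omega_n\setminus I_n,\\
s_*&=0, & \lambda_*&=\beta(c) &&\text{outside all }\Omega_n .
\end{aligned} \tag{12}
$$

**Lemma 4** *The data (12) satisfy Assumption 1. On $\Omega_n$, the function $\hat s=s_*+c\mu_n+e_n$ satisfies $\hat s\ge c\mu_n/2$, and*

$$
r_n:=\beta(\hat s/\mu_n)-\lambda_*-He_n\qquad\text{obeys}\qquad\|r_n\|_{L_1(\Omega_n)}\le C\mu_n\log n .
$$

*On $B_n$ we have $\hat s=G$ and $s_*\ge L^4$, and $s_*$ is smooth. There the functions $g=-Hs_*$ and $h=\beta^{-1}(g)$ satisfy*

$$
C^{-1}\le g,h\le C,\qquad |D^jg|+|D^jh|\le CL^{-j}\quad(j\le4). \tag{13}
$$

*Proof* On $\Omega_n\setminus I_n$, Lemma 3 shows that $c+e_n/\mu_n\ge c/2$ and $0<\lambda_*\le\beta(c/2)+50$. There $r_n=0$ by definition.

On $I_n$ we have $G\ge2c\mu_n$, and hence $G-c\mu_n-e_n\ge G/2>0$. Consider first the points where this term attains the minimum in (12). There $\hat s=G$, $r_n=0$ and $G\le2d_n$. By (3) and Lemma 3(ii),

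$$
|\nabla G|\le G\,|\nabla He_n|/He_n\le CG/d_n\le C .
$$

As $0\le s_*\le d_n$, it follows that $s_*$ is Lipschitz continuous, with a constant independent of $n$.

Now consider the points where $d_n$ attains the minimum. On $\partial I_n$ we have $e_n=o(\mu_n)$, and $|\nabla e_n|\le\frac12$ everywhere. Hence $(c\mu_n+d_n)/2\le\hat s\le G$ at these points, and

$$
0\le r_n\le\beta(\hat s/\mu_n)\le C\mu_n/(\mu_n+d_n).
$$

The boundary of $I_n$ consists of boundedly many segments and circular arcs, so $|\{0<d_n<\tau\}|\le C\tau$ for all $\tau>0$. Integration gives the bound on $r_n$.

On $B_n$ we have $d_n\ge L$, while $G-c\mu_n-e_n\le C\Lambda L^4$. Hence $s_*=G-c\mu_n-e_n\ge L^4$, and

$$
g=He_n+2c\mu_n-\mu_nH\big(\beta^{-1}(He_n)\big).
$$

Now (13) follows from Lemma 3(iii) and $\mu_n/L^4\to0$. □

### 6.3 The central path on $B_n$

The disc $B_n$ is inactive at the solution, with slack at least $L^4$. We show that for $\nu\approx\mu_n$ the central slack in its inner half is only about $\nu h$.

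On $B_n$ we have $\lambda_*=0$, so (4) reads $Hs_\nu+g=\lambda_\nu$. The first step is to show that a small slack is automatically close to $\nu h$.

**Lemma 5** *Let $n$ be large, $0<\nu\le\mu_n$ and $\nu\le M\le L^4$. Suppose that $s_\nu\le M$ on a disc $B(x,r)\subset B_n$ with $r\ge M^{1/4}\nu^{-1/1000}$. Then*

$$
|s_\nu(x)-\nu h(x)|\le C\nu\,(ML^{-4}+\nu).
$$

*Proof* The function $z=s_\nu-\nu h$ satisfies $Hz=\lambda_\nu-\beta(h)-\nu Hh$. By (5) and (13), condition (8) holds with $\ell^4=CM$ and $\gamma=C\nu L^{-4}$. Both $\|z\|_{H^2(B_n)}$ and $\ell^{-1}$ are bounded by fixed powers of $1/\nu$. The exponential term in Lemma 2 is therefore $O(\nu^2)$. □

**Proposition 2** *Uniformly for $\mu_{n+1}\le\nu\le\mu_n$, we have $s_\nu=(1+o(1))\,\nu h$ on the disc of radius $L/2$ concentric with $B_n$.*

*Proof* On $\Omega_n$ define

$$
z=y_\nu-c\nu-e_n,\qquad \tilde s=s_*+c\nu+e_n,\qquad \tilde\lambda=\beta(\tilde s/\nu).
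$$

Then $z=s_\nu-\tilde s$. Since $\mu_n-\nu\le9\mu_n/n$ and $\hat s\ge c\mu_n/2$, we have

$$
\tilde s/\nu=(1+O(1/n))\,\hat s/\mu_n\ge c/4 .
$$

Consequently $\tilde\lambda\tilde s\le C\nu$, and $r'=\tilde\lambda-\beta(\hat s/\mu_n)$ satisfies $|r'|\le C\tilde\lambda/n$. By (4),

$$
Hz=(\lambda_\nu-\tilde\lambda)+r'+r_n-2c\nu\qquad\text{in }\Omega_n. \tag{14}
$$

*Step 1: decoupling from the rest of $\Omega$.* On the annulus $\frac32D<|x-x_n|<4D$ we have $\tilde s=c\nu$ and $r'=r_n=0$. By Lemma 1, $|z|\le C\sqrt\nu$ there. So by (5), condition (8) holds in this annulus with $\ell=C\nu^{1/8}$ and $\gamma=2c\nu$. Note that $D/\ell\ge n^{1/8}/C$.

Apply Lemma 2 with $r=D/2$ at the points of $R=\{2D\le|x-x_n|\le3D\}$, and cover $R$ by $C(D/\ell)^2$ discs of radius $\ell$. This gives $\|z\|_{H^2(R)}^2\le CD^2\nu^2\ell^4$, and hence

$$
D^{-4}\|z\|^2_{H^2(R)}\le C\nu^2. \tag{15}
$$

*Step 2: an energy estimate.* Let $\chi$ be a cutoff that equals one on $B(x_n,2D)$ and vanishes outside $B(x_n,3D)$, with $|D^j\chi|\le CD^{-j}$. By (2) and (15), $a(z,\chi^2z)\ge\|\chi z\|_a^2-C\nu^2$.

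Put $W=\tilde\lambda z^2/(\tilde s+|z|)$. Distinguishing the cases $|z|\ge\tilde s$ and $|z|<\tilde s$, we find for large $n$ that

$$
|r'z|\le\tfrac12W+Cn^{-2}\tilde\lambda\tilde s\le\tfrac12W+Cn^{-2}\nu .
$$

Testing (14) with $\chi^2z$ and using (5) and Lemma 4 gives

$$
\|\chi z\|_a^2+\tfrac12\int\chi^2W\le Cn^{-2}\nu D^2+C\mu_n\log n\,\|\chi z\|_\infty+C\nu^2 .
$$

We absorb $\|\chi z\|_\infty\le C\|\chi z\|_a$ and obtain

$$
\|\chi z\|_a^2+\int\chi^2W\le Cn^{-13}. \tag{16}
$$

*Step 3: a pointwise bound.* On $B_n$ we have $\tilde s\le C\mu_n$ and $\tilde\lambda\ge1/C$. Thus $|z|\le C(W+\mu_n)$ there, and (16) yields $\|z\|_{L_1(B_n)}\le Cn^{-13}$. The scaled Sobolev inequality gives

$$
\|z\|_{L_\infty(B_n)}\le C\big(L\|D^2z\|_{L_2(B_n)}+L^{-2}\|z\|_{L_1(B_n)}\big)\le Cn^{-69/8}.
$$

Hence $s_\nu\le M:=CL^4n^{-1/8}$ on $B_n$. Lemma 5 with $r=L/2$ completes the proof. □

## 7 A lower bound on the number of Newton steps

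Let $B(R)$ denote the disc of radius $R\le L/2$ concentric with $B_n$. We call $y$ *$\theta$-attached at $\nu$ on $B(R)$* if

$$
|s-\nu h|\le\theta\,\nu h\qquad\text{on }B(R).
$$

We will show that a step can destroy this property only in a rim whose width is of the order of

$$
\rho=L\mu_n^{1/100}/16 .
$$

Since $17/72+1/100<0.2462$, we have

$$
\rho\ge\nu^{0.2462}/16\qquad\text{for all }\nu\le\mu_n. \tag{47}
$$

In this section $K$ is fixed, and the terms $o(1)$ are uniform in the parameters and iterates. On $B_n$, the Newton equation (6) reads $Hs_++g=\lambda_+$.

### 7.1 A single step

**Lemma 6** *There are $C_1,\theta_0>0$, depending only on $\beta$, with the following property. Let $\theta\le\theta_0$, and let $y$ be $\theta$-attached at $\nu\le\mu_n$ on $B(R)$. Suppose that the Newton step with parameter $\nu$ has $\|u_+\|_{L_2}\le\nu^{-K}$. Then $y_+$ and $y_D$ are $(C_1\theta^2+o(1))$-attached at $\nu$ on $B(R-\rho)$, and there*

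$$
|\lambda_+-g|\le(C_1\theta^2+o(1))\,g .
$$

*Proof* Let $\bar V=-\beta'(h)/\nu$, which is comparable to $1/\nu$. On $B(R)$ we have $V=(1+O(\theta))\bar V$. The function $z=s_+-\nu h$ solves

$$
Hz+Vz=f-\nu Hh,\qquad f=\beta(s/\nu)-\beta(h)+V(s-\nu h).
$$

Taylor's formula gives $f=(V-\bar V)(s-\nu h)+O(\theta^2)=O(\theta^2)$. Moreover, $|\nu Hh|\le C\mu_nL^{-4}=o(1)$.

Apply Lemma 2 with $\ell^4=C\nu$ and $r=\rho$. By (47) and the bound on $u_+$, the exponential term is $O(\nu^2)$. Hence $|z|\le(C\theta^2+o(1))\nu$ on $B(R-\rho)$, and there $\lambda_+-g=f-Vz=O(\theta^2)+o(1)$.

Where $s_+<s$, equation (7) now gives $\beta(s_D/\nu)=\beta(h)+O(\theta^2)+o(1)$. This proves the claim for $y_D$. □

In a long step the Newton iterate may be infeasible. The next lemma shows that the damping $y_D$ brings it back to the attached state.

**Lemma 7** *There is $C_2\ge1$, depending only on $\beta$, with the following property. Fix $\sigma_0\in(0,1)$ and $\theta\le(1-\sigma_0)/C_2$. Let $y$ be $\theta$-attached at $\nu\le\mu_n$ on $B(R)$, and let $\nu'=\sigma\nu$ with $\nu^\eta\le\sigma<\sigma_0$. Suppose that the Newton step with parameter $\nu'$ has $\|u_+\|_{L_2}\le(\nu')^{-K}$. Then, for large $n$, its damping $y_D$ is $(C_2\theta+o(1))$-attached at $\nu'$ on $B(R-\rho)$.*

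*Proof* Put $\bar\beta=\beta(h/\sigma)$ and $\bar V=-\beta'(h/\sigma)/\nu'$. By (3),

$$
\sigma^Qg\le\bar\beta\le\sigma g,\qquad \bar\beta\le\nu h\bar V\le Q\bar\beta ,
$$

and $\bar V$ varies by a bounded factor on $B_n$. On $B(R)$ we have $\beta(s/\nu')=(1+O(\theta))\bar\beta$ and $V=(1+O(\theta))\bar V$.

Define $\ell$ by $\ell^{-4}=\inf_{B(R)}V$. Since $\sigma^Q\ge\nu^{1/100}$,

$$
\nu^{1/4}/C\le\ell\le C\nu^{0.2475}.
$$

In particular $\ell/L=o(1)$, and $\rho/\ell\ge\nu^{-1/1000}/C$ by (47).

Set $\tilde s=\nu h+(\bar\beta-g)/\bar V$. By (3) and (13), $|D^j\tilde s|\le C\ell^4L^{-j}$ for $j\le4$. Thus $H\tilde s=o(1)$. The function $z=s_+-\tilde s$ solves

$$
Hz+Vz=f-H\tilde s,\qquad f=\beta(s/\nu')-g-V(\tilde s-s).
$$

On $B(R)$ we have

$$
V(\tilde s-s)=V(\nu h-s)+(V/\bar V)(\bar\beta-g)=\bar\beta-g+O(\theta),
$$

so that $f=O(\theta)$. As $\nu'\ge\nu^2$, the exponential term in Lemma 2 is again $O(\nu^2)$. We obtain, on $B(R-\rho)$,

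$$
Vz=O(\theta)+o(1),\qquad \lambda_+=g+f-Vz=g+O(\theta)+o(1),\qquad s_+=o(1).
$$

On the other hand, $\beta(s/\nu')\le\sigma_0(1+C\theta)g$. If $C_2$ and $n$ are large, it follows that $\lambda_+>\beta(s/\nu')$, which means $s_+<s$. Hence (7) applies with parameter $\nu'$. Since $0<s_D\le s=o(1)$, it gives $\beta(s_D/\nu')=\beta(h)+O(\theta)+o(1)$. Inverting $\beta$ proves the claim. □

### 7.2 The main result

**Theorem 1** *For every barrier function in the sense of Definition 1 there are $y_d\in L_\infty(\Omega)$, a Lipschitz continuous bound $\underline y$, and constants $\delta,\sigma_0\in(0,1)$ with the following property. For every $K\ge1$ there is $\mu_*>0$ such that every admissible run for (1) with $\nu_0=\mu\le\mu_*$ satisfies*

$$
\|y_k-y_*\|_\infty\ge\mu\qquad\text{for all }\ k\le\mu^{-1/100}.
$$

*Moreover, none of these iterates is $\delta$-close at a parameter $\nu_k\le\mu^2$.*

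*Proof* Take the data (12). Choose $\delta_1\le\min\{\theta_0,1/2\}$ so small that $\delta_2=\delta_1^{3/2}$ satisfies

$$
C_1\delta_1^2<\delta_2,\qquad C_2\delta_2\le\delta_1/4 ,
$$

and put $\sigma_0=1-\delta_1/4$. Choose $\delta\le1/2$ such that $\delta\,(1+1/\inf h)<\delta_2/2$, which is possible uniformly in $n$ by (13).

Let $n$ be determined by $\mu_{n+1}<\mu\le\mu_n$. It is large if $\mu_*$ is small. Put $R_k=L/2-2k\rho$. For $k\le\mu^{-1/100}\le2\mu_n^{-1/100}$ we have $R_k\ge L/4$. We prove two statements by induction on these $k$.

- (a) The iterate $y_k$ is $\delta_1$-attached at $\nu_k$ on $B(R_k)$.
- (b) If $y_k$ is $\delta$-close at $\nu_k$, or equals the $y_+$ or $y_D$ of a short step, then it is even $\delta_2$-attached there.

For $k=0$, both follow from Proposition 2 and the choice of $\delta$. Suppose that they hold for $k-1$.

*Step $k$ is short.* Then $y_{k-1}$ is $\delta_1$-attached at $\nu_k$ on $B(R_{k-1})$. If $\nu_k=\nu_{k-1}$, this is (a). Otherwise it follows from (R3), (b) and

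$$
(1+\delta_2)/\sigma_0\le1+\delta_1 .
$$

By Lemma 6, both $y_+$ and $y_D$ are $\delta_2$-attached at $\nu_k$ on $B(R_{k-1}-\rho)$. Attachment is a pointwise interval condition. Hence *every* pointwise damping of the step is $\delta_1$-attached on this disc.

*Step $k$ is long.* By (R3) and (b), $y_{k-1}$ is $\delta_2$-attached at $\nu_{k-1}$. By (R1), (R2) and Lemma 7, $y_k$ is $\delta_1$-attached at $\nu_k$ on $B(R_{k-1}-\rho)$.

It remains to prove (b) when $y_k$ is $\delta$-close. In that case, attachment and closeness together give

$$
s_{\nu_k}\le(s_k+\delta\nu_k)/(1-\delta)\le C\nu_k\qquad\text{on }B(R_{k-1}-\rho). \tag{17}
$$

By (47), Lemma 5 applies with $M=C\nu_k$ and $r=\rho$. It yields $s_{\nu_k}=(1+o(1))\nu_kh$ on $B(R_k)$. By the choice of $\delta$, the iterate $y_k$ is $\delta_2$-attached there. This completes the induction.

On $B(L/4)$ we now have

$$
y_k-y_*=s_k-s_*\le C\mu_n-\mu_n^{17/18}\le-\mu ,
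$$

which is the first assertion. If $\nu_k\le\mu^2$, Lemma 1 gives $s_{\nu_k}\ge s_*-C\mu\ge\frac12\mu_n^{17/18}$ on $B_n$. This contradicts (17), so $y_k$ is not $\delta$-close. □

**Corollary 1** *Consider an admissible run for the problem of Theorem 1, started at any fixed parameter $\nu_0\le1$.*

(i) *If the run has $\delta$-close iterates at arbitrarily small parameters, then $\|y_k-y_*\|_\infty\ge k^{-100}$ for infinitely many $k$. In particular, it does not converge R-linearly.*

(ii) *If the parameter is reduced only at $\delta$-close iterates, then for all small $\epsilon$ the run needs more than $\epsilon^{-1/202}$ steps to reach a $\delta$-close iterate with parameter at most $\epsilon$.*

*Proof* The part of the run that follows a $\delta$-close iterate is again an admissible run.

For (i), let $y_j$ with $j\ge1$ be $\delta$-close at a small $\mu$, and take $k=j+\lfloor\mu^{-1/100}\rfloor$. Then $\|y_k-y_*\|_\infty\ge\mu\ge k^{-100}$.

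For (ii), apply Theorem 1 at the last iterate whose parameter $\mu$ exceeds $\sqrt\epsilon$. By (R1) we have $\mu^{1+\eta}\le\sqrt\epsilon$. Since $\eta\le1/100$, this gives $\mu^{-1/100}\ge\epsilon^{-1/202}$. □

### 7.3 Primal-dual steps

For the logarithmic barrier, a primal-dual method carries an additional iterate $\lambda>0$ and uses $V=\lambda/s$ in (6). Both components may be damped pointwise. We call a pair $(y,\lambda)$ $\delta$-close if $y$ is $\delta$-close and $|\lambda s/\nu-1|\le\delta$.

**Corollary 2** *After a decrease of $\delta$, Theorem 1 also holds for primal-dual runs with the logarithmic barrier that start at a $\delta$-close pair, satisfy (R1), take only short steps, and reduce the parameter only at $\delta$-close pairs or after full steps. In the second assertion, closeness refers to pairs.*

*Proof* Add the condition $|\lambda-g|\le\theta g$ to the definition of $\theta$-attachment. Since $g=1/h$, this again gives $V=(1+O(\theta))\bar V$. That is the only property of $V$ used in Lemma 6, and the lemma also controls $\lambda_+$. So the new condition is preserved under pointwise damping, and it does not involve $\nu$.

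At a $\delta$-close pair, the argument following (17) gives $\lambda=(1+O(\delta))\nu/s=(1+O(\delta)+o(1))g$. The induction in Theorem 1 therefore carries over. □

## 8 Conclusion

For barrier functions of order $Q>2$, to which the convergence theory of [10] applies here, the worst case number of Newton steps for following the central path is algebraic in the accuracy. Proposition 1 gives an upper bound, and Corollary 1 gives a lower bound for all admissible methods that reduce the parameter only near the path. The lower bound also holds for barriers of lower order, including the logarithmic one.

Thus the linear and superlinear behavior observed in [10] cannot be proved under the assumptions made there, for any of the methods of Definition 3. In particular, the scaled $L_\infty$-estimates discussed in [10, Remark 7] cannot yield a linear rate in that generality. Pointwise damping keeps the iterates feasible, but it does not release a region that the barrier term has screened off.

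The result does not conflict with good practical performance. Our example has infinitely many inactive components, and the exponent, which we have not optimized, is small. We have not treated discretized problems, parameter reductions beyond (R1), or consecutive long steps without recentering. A general linear rate would need additional assumptions on the problem, or an algorithm outside Definition 3, for example one with a nonlocal modification of the Newton step.
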